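# Limits of Approximating the Minimum Vapor Duty of a Given Distillation Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how well the minimum vapor duty of a given $N$-component distillation configuration can be approximated in polynomial time. We use the Underwood model of Tumbalam Gooty, Agrawal and Tawarmalani (2020), with saturated liquid feed and products. Those authors solve five-component instances to within 1%. We show that no comparable guarantee scales with $N$ unless P = NP. First, for every fixed $\epsilon>0$, approximation within a factor $N^{1-\epsilon}$ is NP-hard, even without thermal couplings and with relative volatilities in $[1,8]$. Second, the exponent is optimal: a closed-form expression that ignores the configuration is accurate within a factor $2(N-1)$. Third, replacing the feasible set of every split by its exact convex hull can underestimate the duty by a factor $\Omega(N/\log^2N)$. The lower bounds concern a prescribed set of submixtures, not the unrestricted search over all configurations.

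## 1 Introduction

A multicomponent mixture can be distilled in many configurations, and these are commonly compared by their minimum vapor duty. Computing this duty is a nonconvex problem even for one configuration, because a component may be divided between the two products of a column. The problem arises whenever configurations are ranked or an existing plant is evaluated.

Tumbalam Gooty et al. (2020), hereafter TAT20, formulate a mixed-integer nonlinear program, MINLP (A), for selecting a configuration and its flows. They relax the Underwood constraints of each split using simultaneous convex hulls and the Reformulation-Division-Linearization Technique (RDLT), and then discretize the Underwood roots. This solves all 496 of their five-component cases to within 1%. With the configuration fixed to the fully thermally coupled one, each case takes at most 100 s. We ask how far such results can be extended as $N$ grows, when the configuration is part of the input and the feed and products are saturated liquids.

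First, we show that it is NP-hard to approximate the minimum duty within a factor $N^{1-\epsilon}$ (Proposition 4). This remains true if only the submixtures are prescribed and the thermal couplings are optimized. Under the Exponential Time Hypothesis (ETH), the factor becomes $N/\log^{10}N$. Second, we give a closed-form estimate that is accurate within a factor $2(N-1)$ for every configuration (Proposition 1). Third, we show, without any complexity assumption, that exact convexification of each split can leave a gap of a factor $\Omega(N/\log^2N)$ (Proposition 5). This limits RDLT of every degree.

The hardness comes from a familiar fact: a column cannot send a heavy component up while sending a lighter one down. We use this conflict to encode the truth value of a Boolean variable.

§2 introduces configurations and reviews earlier work, and §3 states the model. In §4, we analyze a single split. §5 derives the closed-form bounds, §6 gives the reduction, and §7 treats convexification. We conclude in §8.

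## 2 The Distillation Process

Components $1,\dots,N$ have relative volatilities $\alpha_1>\dots>\alpha_N>0$. The *stream* $[i,j]$ may contain components $i,\dots,j$, and is a *mixture* if $i<j$.

Consider a set of streams that contains the process feed $[1,N]$ and all products $[p,p]$. Each mixture $[i,j]$ in the set undergoes a *split*. Its *distillate* is the largest stream $[i,k]$ in the set with $k<j$, and its *residue* is the largest stream $[l,j]$ with $l>i$. The mixture is the *top parent* of its distillate and the *bottom parent* of its residue. Components $l,\dots,k$ are said to *distribute*. The set is *admissible* if $l\le k+1$ for every split and every stream other than $[1,N]$ has a parent.

A *configuration* is an admissible set with a placement of heat exchangers. A stream that has only a top (resp. bottom) parent may carry a condenser (resp. reboiler), and must do so if it is a product. Omitting the exchanger of such a mixture creates a *thermal coupling*. Streams with two parents, called *side draws*, carry no exchanger. A configuration is *basic* if it has no thermal coupling. This is the search space of TAT20, §4.2; see also Shah and Agrawal (2010).

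Link split $s$ to split $s'$ when the distillate of $s$ is the residue of $s'$. The first index decreases along each link, so the links partition the splits into paths, which we call *stacks*. If there are $n_1$ splits and $n_2$ side draws, counting parents gives $2n_1=(n_1+N-1)+n_2$. Hence, there are $n_1-n_2=N-1$ stacks.

Optimization with the equations of Underwood (1948) has been studied computationally by Caballero and Grossmann (2006), Nallasivam et al. (2013, 2016), Tumbalam Gooty et al. (2019), and TAT20. In particular, Nallasivam et al. (2016) solve one nonlinear program for each configuration. We know of no earlier hardness result for this problem.

The closest results concern pooling. Alfaki and Haugland (2013) prove that it is strongly NP-hard. Dey and Gupte (2015) obtain an approximation factor equal to the number of outputs, a nearly matching hardness bound, and corresponding relaxation gaps. Our three results follow the pattern of theirs. The reduction is different, since the streams must be intervals of components and every split must satisfy Underwood's equations.

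## 3 Problem Definition

The input consists of the volatilities, the feed flows $F_p>0$, and a configuration. We state MINLP (A) with its binary variables fixed and its liquid flows eliminated. We omit its redundant cuts and the incumbent-based flow bounds that it uses to build relaxations.

For the split of $[i,j]$ into $[i,k]$ and $[l,j]$, let $f$, $d$ and $b$ be the component flows of its feed, distillate and residue. Let $V^{\rm rs},V^{\rm ss}$ be the vapor flows in the rectifying and stripping sections, $\Upsilon^{\rm rs},\Upsilon^{\rm ss}$ their thresholds, and $U$ the net vapor in the feed. We require

$$
\begin{gathered}
f=d+b,\quad d,b\ge0,\quad d_p=0\ (p>k),\quad b_p=0\ (p<l),\\
U=V^{\rm rs}-V^{\rm ss}=\Upsilon^{\rm rs}-\Upsilon^{\rm ss},\quad 0\le\Upsilon^{\rm rs}\le V^{\rm rs},\quad 0\le\Upsilon^{\rm ss}\le V^{\rm ss}.
\end{gathered}\tag{1}
$$

Define

$$
G(\theta)=\Upsilon^{\rm rs}-\sum_{p=i}^k\frac{\alpha_pd_p}{\alpha_p-\theta},\qquad
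H(\theta)=\Upsilon^{\rm ss}+\sum_{p=l}^j\frac{\alpha_pb_p}{\alpha_p-\theta},
$$

and $Q=G-H=U-\sum_p\alpha_pf_p/(\alpha_p-\theta)$. We call $(\alpha_{q+1},\alpha_q)$ *gap $q$*. The Underwood constraints of TAT20, §4.4, require a root $\theta_q$ in each gap $q=l-1,\dots,k$ such that

$$
G(\theta_q)=H(\theta_q)\ge0\quad(l-1\le q\le k),\qquad G(\theta_q)=0\quad(l\le q\le k-1).\tag{2}
$$

The splits are connected by *balances*. The process feed has $f=F$ and $U=0$. For any other mixture, $f$ is the sum of the flows sent by its parents, and $U=I-O$, where:

- $I$ is $\sum_pf_p$ if the mixture has a condenser. Otherwise, it is $V^{\rm rs}$ of the top parent, or zero if there is none.
- $O$ is zero if the mixture has a reboiler. Otherwise, it is $V^{\rm ss}$ of the bottom parent, or zero if there is none.

At a product with two parents, $V^{\rm rs}$ of the top parent equals $V^{\rm ss}$ of the bottom parent.

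The *vapor duty* is the sum of $V^{\rm ss}$ over the splits whose residue has a reboiler. Its infimum is denoted by $\mathit{VD}$. An algorithm *approximates within a factor $\rho$* if it returns a number in $[\mathit{VD},\rho\,\mathit{VD}]$.

For each split, consider the set of its variables satisfying (1), (2) and $f\le F$. Replacing each such set by its closed convex hull, and retaining the balances, gives a relaxation. We denote its value by $\mathit{VD}^{\rm conv}$.

**Remark 1.** As in TAT20, §5.3, one may also admit a *singular* root $\theta_q=\alpha_p$, where $p\in\{q,q+1\}$ and $f_p=0$. The fractions of component $p$ in $G$ and $H$ are then arbitrary numbers, nonnegative if $p=q$ and nonpositive if $p=q+1$. Our lower bounds allow singular roots and our constructions avoid them. All results therefore hold under either convention. ∎

## 4 Properties of a Single Split

### 4.1 Necessary conditions

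**Lemma 1.** *Constraints (1) and (2) imply*

$$
V^{\rm rs}\ge\sum_{p\le k}\frac{\alpha_pd_p}{\alpha_p-\alpha_{k+1}},\qquad
V^{\rm ss}\ge\sum_{p\ge l}\frac{\alpha_pb_p}{\alpha_{l-1}-\alpha_p}.\tag{3}
$$

*Proof.* Use $G(\theta_k)\ge0$ with $\theta_k\ge\alpha_{k+1}$, and $H(\theta_{l-1})\ge0$ with $\theta_{l-1}\le\alpha_{l-1}$. Singular fractions only strengthen these inequalities. ∎

In particular, $V^{\rm rs}\ge\sum_pd_p$, so the eliminated liquid flows are nonnegative.

The next property is known (Nallasivam et al., 2016; TAT20, Remark 1). Since the reduction rests on it, we derive it from the constraints.

**Lemma 2.** *If (1) and (2) hold, $p<p'$, and $f_p,f_{p'}>0$, then $d_p/f_p\ge d_{p'}/f_{p'}$.*

*Proof.* See Appendix A. ∎

### 4.2 Feasible operations

The next two lemmas describe classical minimum-reflux operations (Shiras et al., 1950; Halvorsen and Skogestad, 2003). We prove them in the form we need. Let $\mu=(\alpha_k+\alpha_{k+1})/2$ and

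$$
W^{\rm rs}=\sum_{p\le k}\frac{\alpha_pf_p}{\alpha_p-\mu},\qquad W^{\rm ss}=\sum_{p>k}\frac{\alpha_pf_p}{\mu-\alpha_p}.
$$

**Lemma 3.** *Fix $f_i,\dots,f_j>0$ and $U\in\mathbb R$. There is a unique $(d,b,\Upsilon^{\rm rs},\Upsilon^{\rm ss})$ that satisfies the equations in (1) and for which $G$ and $H$ have a common zero in each gap $l-1,\dots,k$. The numbers $d_i,\dots,d_k$, $b_l,\dots,b_j$, $\Upsilon^{\rm rs}$ and $\Upsilon^{\rm ss}$ are positive, and*

$$
\Upsilon^{\rm rs}\le W^{\rm rs}\quad\text{or}\quad\Upsilon^{\rm ss}\le W^{\rm ss}.\tag{4}
$$

*Proof.* In each gap, $Q$ decreases from $+\infty$ to $-\infty$, which determines $\theta_q$. The conditions $G(\theta_q)=0$ are $k-l+2$ linear equations in $\Upsilon^{\rm rs},d_l,\dots,d_k$. A homogeneous solution gives a rational function with $k-l+2$ zeros and a numerator of degree at most $k-l+1$, so it vanishes. Thus, the system has a unique solution.

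For $i\le q\le l-2$, both $d_q$ and $d_{q+1}$ are positive, so $G$ has a zero in gap $q$ as well. Hence, $G$ has a zero $z_q$ in each gap $i,\dots,k$, and

$$
G(\theta)=\Upsilon^{\rm rs}\prod_{q=i}^k\frac{\theta-z_q}{\theta-\alpha_q}.
$$

Since the zeros interlace the poles, every residue $\alpha_pd_p$ of $G$ has the sign of $\Upsilon^{\rm rs}$. As $d_i=f_i>0$, all are positive. The same argument applies to $H$, starting from $b_j=f_j>0$.

Finally, if $\theta_k\le\mu$, then $G(\theta_k)=0$ gives the first inequality in (4). Otherwise, $H(\theta_k)=0$ gives the second. ∎

We call this the *tight operation* for $(f,U)$.

**Lemma 4.** *Let $k=j-1$, $l=i+1$, $f>0$, and $2\alpha_j<\tau<(\alpha_i+\alpha_j)/2$. There is $U\in(0,\sum_pf_p)$ whose tight operation satisfies*

$$
\frac{d_p}{b_p}=\frac{\alpha_p-\alpha_j}{\tau-\alpha_j}\cdot\frac{\alpha_i-\tau}{\alpha_i-\alpha_p},\qquad i<p<j.\tag{5}
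$$

*Proof.* The bounds on $\tau$ give $1<(\alpha_i-\tau)/(\tau-\alpha_j)<\alpha_i/\alpha_j$. This ratio therefore equals $(\alpha_i+\varphi)/(\alpha_j+\varphi)$ for some $\varphi>0$. Let

$$
U=\sum_p\frac{\alpha_pf_p}{\alpha_p+\varphi},\qquad r(\theta)=\frac{(\theta-\alpha_j)(\alpha_i+\varphi)}{(\alpha_i-\alpha_j)(\theta+\varphi)}.
$$

Since $Q(-\varphi)=0$, the product $rQ$ has poles only at the $\alpha_p$, and it is bounded at infinity. Further, $r(\alpha_i)=1$ and $r(\alpha_j)=0$. Thus, $rQ$ has the form of $G$, with $d_p=r(\alpha_p)f_p$. It vanishes at every $\theta_q$, so it describes the tight operation. Computing $r/(1-r)$ gives (5). ∎

We call $\tau$ the *setting* of the split. Components more volatile than $\tau$ favor the distillate, and less volatile ones favor the residue, whatever the feed composition.

## 5 Bounds That Ignore the Configuration

Regard each rectifying section as an arc from the mixture to its distillate, and each stripping section as an arc from the residue to the mixture. Along an arc, one index decreases and the other is unchanged. The balances say that the vapor is a flow in this acyclic network. Its sources are the reboilers. Its sinks are the condensers, which absorb nonnegative amounts by (3).

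**Lemma 5.** *Let $\psi(i,j)$ be nondecreasing in both arguments, and let $Z$ be the set of streams on which $\psi$ is at least a given number. Under (3) and the balances, the total vapor flow on the arcs leaving $Z$ is at most the vapor duty.*

*Proof.* Decompose the vapor into paths from reboilers to condensers. The weights of these paths sum to the duty, and each path leaves $Z$ at most once. ∎

Define

$$
\Lambda=\max_{1\le q<N}\ \max\left\{\sum_{p\le q}\frac{\alpha_pF_p}{\alpha_p-\alpha_{q+1}},\ \sum_{p>q}\frac{\alpha_pF_p}{\alpha_q-\alpha_p}\right\}.
$$

**Proposition 1.** *In the model of §3, every configuration satisfies $\Lambda\le\mathit{VD}^{\rm conv}\le\mathit{VD}\le2(N-1)\Lambda$.*

*Proof.* The inequalities (3) are linear, so they hold in the relaxation. Take $Z=\{[i,j]:j>q\}$. The arcs leaving $Z$ are the rectifying sections with $k\le q<j$. Together, they carry the entire flow $F_p$ of each component $p\le q$. Since $\alpha_{k+1}\ge\alpha_{q+1}$, (3) and Lemma 5 bound the duty below by the first sum. The set $Z=\{[i,j]:i>q\}$ gives the second sum in the same way.

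For the upper bound, note that each stack is a path of the vapor network. We extend it forward until it meets a condenser. At a mixture, the extension uses the rectifying arc of that mixture. At a product with two parents, it uses both arcs of the bottom parent. Symmetrically, we extend the stack backward to a reboiler. Send $2\Lambda$ units of vapor along each of these $N-1$ paths.

A mixture $[i,j]$ with a condenser also receives the vapor $\sum_pf_p$. Send this vapor forward by the same rule. It does not add to the duty, and the only other mixtures whose $U$ it changes have second index below $j$.

Now process the splits by decreasing $j$, and then by increasing $i$. When a split is reached, its $f$ and $U$ are known, and we give it the tight operation. By Lemma 3, all subsequent feeds are positive. Each section carries at least $2\Lambda$, while $W^{\rm rs},W^{\rm ss}\le2\Lambda$ because $f\le F$ and $\mu$ is a midpoint. By (4), one section of each split meets its threshold. So does the other, since $V^{\rm rs}-\Upsilon^{\rm rs}=V^{\rm ss}-\Upsilon^{\rm ss}$. ∎

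## 6 Hardness of Approximation

We reduce from *monotone satisfiability*, in which each clause has only positive or only negative literals (Gold, 1978). A 3-SAT formula is put in this form with a linear increase in size: replace each literal $\neg x$ by a new variable $\bar x$, and add the clauses $x\vee\bar x$ and $\neg x\vee\neg\bar x$.

Let the formula have $n$ occurrences of literals and clauses $c=1,\dots,m$, with the negative clauses listed first. Let $K\ge n^6$ be a power of two that exceeds a sufficiently large absolute constant. Set $T=2500\,m^2\log_2K+1$, which is odd.

### 6.1 The switching network

A *switch* is a node with two outgoing arcs, called *up* and *down*. A *gate* consists of the switches $(g,h)$, $0\le h\le g<T$, and is entered at $(0,0)$. The up arc of $(g,h)$ leads to $(g+1,h+1)$, and its down arc leads to $(g+1,h)$. An arc that would end at $(T,h)$ leads instead to the *upper destination* of the gate if $h>T/2$, and to its *lower destination* otherwise. This is the triangular cascade of countercurrent distribution (Craig, 1944). It turns a weak bias into a nearly sharp separation.

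The network has a *terminal* for each clause, a *waste* node, and three kinds of gates.

1. There is a gate $A_{c,v}$ for each occurrence of a variable $v$ in a clause $c$. These gates form one chain, in nondecreasing order of $c$, and the network is entered at the first of them. The upper destination of $A_{c,v}$ is $B_v$.
2. There is a gate $B_v$ for each variable that occurs. Its upper (resp. lower) destination is the first gate of the positive (resp. negative) chain of $v$, or waste if that chain is empty.
3. The positive (resp. negative) chain of $v$ has a gate $D_{c,v}$ for each positive (resp. negative) clause $c$ containing $v$, in increasing order of $c$. The upper destination of $D_{c,v}$ is terminal $c$.

In every chain, the lower destination of a gate is the next gate, and that of the last gate is waste.

Number the switches $1,\dots,S$ in topological order. Then $S\le3nT^2=O(n^5\log^2K)$, so $6S\le K$ by the choice of $K$.

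### 6.2 The feed

Let $R=3S$ and $N=2R+m(2K+1)$. Then

$$
2mK\le N\le4mK\le K^2.\tag{6}
$$

Divide the *core* $[R+1,N-R]$ into $m$ consecutive blocks of $2K+1$ components. The middle component $e_c$ of block $c$ is the *main component* of clause $c$, and has flow $1$. All other components are *traces*, with flow $N^{-4}$. The volatilities are

$$
\begin{aligned}
&\alpha_p=8-\frac{p-1}{R},\qquad \alpha_{N+1-p}=1+\frac{p-1}{2R}&&(1\le p\le R),\\
&\alpha_{e_c}=4-\frac{c-1/2}{m},\qquad \alpha_{e_c\pm t}=\alpha_{e_c}\mp\frac{1+t/K}{8m}&&(1\le t\le K).
\end{aligned}
$$

They decrease with the index and lie in $[1,8]$. Every gap has length at least $1/(4N)$. The gaps adjacent to a main component have length at least $1/(8m)$.

### 6.3 The streams

The *runs* are the intervals $[1,R]$, $[N-R+1,N]$, $[e_c-K,e_c-1]$ and $[e_c+1,e_c+K]$. Write $\langle x,y\rangle$ for $[x,N+1-y]$. We use the following streams.

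- **(S1)** All products, and all subintervals of runs.
- **(S2)** All streams that begin where a core run begins and end where a core run ends.
- **(S3)** For each $e=e_c$, the *detour* $[e-t,e+t]$, $[e-t,e+t-1]$, $t=K,\dots,1$.
- **(S4)** For each switch $\sigma$, with $u=3\sigma-2$: the *inlet* $\langle u,u\rangle$, the streams $\langle u,u+1\rangle$ and $\langle u+1,u\rangle$, the *center* $\langle u+1,u+1\rangle$, and two *outlets*. The outlet of the up arc is $\langle u+1,u+2\rangle$, and that of the down arc is $\langle u+2,u+1\rangle$.
- **(S5)** For each arc, with outlet $\langle x,y\rangle$: the stream $\langle3\sigma'-2,y\rangle$ if the arc leads to switch $\sigma'$; the stream $\langle R+1,y\rangle$ if it leads to waste; and the streams $[x,e_c-1]$, $\langle e_c,y\rangle$, $\langle e_c+1,y\rangle$ if it leads to terminal $c$.

There are at most $12S$ streams in (S4) and (S5).

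We describe the flows of a component $p$ by a random path that starts at $[1,N]$ and moves from each mixture to its distillate with probability $d_p/f_p$. By the balances, the path visits a mixture with probability $f_p/F_p$.

**Lemma 6.** *The streams (S1)–(S5) form an admissible set with the following properties.*

1. *Each center $[i,j]$ is a side draw. Its distillate $[i,j-1]$ and residue $[i+1,j]$ are the outlets of its up and down arcs.*
2. *The centers and outlets visited by a main component form a path of the switching network, from switch 1 to a terminal or to waste.*
3. *If the path of $e_c$ ends at terminal $c$, then $e_c$ visits no mixture of (S1)–(S3). Otherwise, it traverses the entire detour of block $c$.*

*Proof.* See Appendix B. ∎

Let $\delta_c$ be the probability that the path of $e_c$ ends at terminal $c$.

### 6.4 Unsatisfiable formulas

**Proposition 2.** *If the formula is unsatisfiable, then $\mathit{VD}\ge N$ for every placement of heat exchangers on (S1)–(S5).*

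*Proof.* Fix a feasible point. If $e_c$ enters $B_v$ with positive probability, let $\pi_c(v)$ be the conditional probability that it takes more than $T/2$ up arcs in that gate. We claim that, whenever both sides are defined,

$$
\pi_{c'}(v)\ge\pi_c(v)\qquad\text{for }c'<c.\tag{7}
$$

By Lemma 2, we can couple the two paths so that, whenever they are at the same switch, $e_{c'}$ goes up if $e_c$ does. The number of up arcs taken by $e_{c'}$ then never falls below the number taken by $e_c$. This proves (7).

Suppose that $\delta_c>1/2$ for all $c$. A path to terminal $c$ passes through exactly one gate $B_v$, and $v$ occurs in clause $c$. It leaves that gate on the upper side if $c$ is positive, and on the lower side if $c$ is negative. Hence, each positive clause contains a variable with $\pi_c(v)>1/2$, and each negative clause contains a variable with $\pi_c(v)<1/2$.

Set $v$ to true exactly when $\pi_c(v)>1/2$ for some positive clause $c$. All positive clauses are then satisfied. Since the negative clauses come first, (7) shows that the variable found in each negative clause is false. The formula is satisfied, which is a contradiction.

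Therefore, for some $e=e_c$, a flow of at least $1/2$ traverses the detour. The split of $[e-t,e+t]$ has distillate $[e-t,e+t-1]$, so (3) gives

$$
V^{\rm rs}\ge\frac{\alpha_e/2}{\alpha_e-\alpha_{e+t}}\ge6m,\qquad t=1,\dots,K.
$$

These $K$ rectifying arcs all leave $Z=\{[i,j]:i+j\ge2e\}$. By Lemma 5 and (6), the duty is at least $6mK\ge N$. ∎

### 6.5 Satisfiable formulas

We now use the basic configuration. Here, $U=\sum_pf_p$ at a mixture with a condenser, and $U=0$ at the process feed and at a mixture with a reboiler. The next lemma shows that we may prescribe $U$ at the side draws.

**Lemma 7.** *Suppose that $f,d,b,U,\Upsilon^{\rm rs},\Upsilon^{\rm ss}$ have been chosen at every split, consistently with the component balances and the values of $U$ just listed. Suppose that each split uses a tight operation with $0\le U\le\sum_pf_p$, or an average of such operations, and that $\delta_c\ge1-N^{-3}$ for all $c$. Then there are vapor flows that satisfy (1) and the balances and have duty $O(n^7\log^2N)$.*

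*Proof.* Let $W_s=W^{\rm rs}+W^{\rm ss}$ at split $s$. Since $U\ge0$, (4) gives $\Upsilon^{\rm ss}_s\le W_s$. This inequality is linear, so it also holds for averages.

If $s$ is linked to $s'$ through the side draw $w$, the balances require

$$
V^{\rm ss}_{s'}=V^{\rm ss}_s+U_s-U_w,
$$

where $U_w=0$ if $w$ is a product. Each stack thus has one free parameter, the duty of the reboiler at its bottom. Choose it to be the sum of $W_s$ over the splits of the stack plus the sum of $U_w$ over its links. Then all thresholds are met, and the total duty is at most $\sum_s(W_s+U_s)$.

Let $X_s$ be the total flow of main components in $s$. The total flow of traces is at most $N^{-3}$. The gap lengths in §6.2 give $\alpha_p/|\alpha_p-\mu|\le64m$ for a main component, and at most $64N$ for a trace. Hence,

$$
W_s+U_s\le65mX_s+65N^{-2}.
$$

We have $X_s\le m$ on (S4) and (S5). By Lemma 6, $X_s\le mN^{-3}$ on all other mixtures. There are at most $N^2$ mixtures, so the duty is at most $65m(12Sm+1)+65=O(n^7\log^2N)$. ∎

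At a center $[i,j]$, we have $\alpha_i>7$ and $1\le\alpha_j<3/2$. Lemma 4 therefore allows every setting $\tau\in[3,4]$. If $|\alpha_{e_c}-\tau|\ge1/(2m)$, then (5) gives odds of at least $1+1/(6m)$ in favor of the *intended* arc, which is up if $\alpha_{e_c}>\tau$ and down otherwise. The intended arc is thus taken with probability at least $1/2+1/(26m)$.

We will only need the probability $1/2+1/(30m)$. If this holds at every switch of a gate, the number of intended steps dominates a binomial variable. The inequality of Hoeffding (1963), $\Pr[\mathrm{Bin}(T,\tfrac12+\beta)\le T/2]\le e^{-2\beta^2T}$, then bounds the probability of leaving on the wrong side by

$$
\exp\!\left(-\frac{T}{450m^2}\right)\le K^{-8}\le N^{-4}.\tag{8}
$$

**Proposition 3.** *If the formula is satisfiable, then the basic configuration on (S1)–(S5) has $\mathit{VD}=O(n^7\log^2N)$.*

*Proof.* Fix a satisfying assignment and, for each clause $c$, a variable $v(c)$ that satisfies it. Let $\tau_t=4-t/m$ for $t=0,\dots,m$. Under $\tau_t$, the intended arc of $e_c$ is up exactly when $c\le t$. Give all centers of a gate the following setting.

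| Gate | Setting |
|---|---|
| $A_{c,v}$ | $\tau_c$ if $v=v(c)$, and $\tau_0$ otherwise |
| $B_v$ | $\tau_m$ if $v$ is true, and $\tau_0$ otherwise |
| $D_{c,v}$ | $\tau_c$ |

Set $U=0$ at all other side draws. Process parents before children, and use the tight operation at each split. All feeds are positive by Lemma 3, and (2) holds throughout.

The intended path of $e_c$ leaves the first chain at $A_{c,v(c)}$, passes through $B_{v(c)}$, and reaches terminal $c$ from $D_{c,v(c)}$. It meets at most $2n+1\le N$ gates. By (8), $\delta_c\ge1-N^{-3}$, so Lemma 7 applies. ∎

### 6.6 The lower bound

**Proposition 4.** *Consider the model of §3 with volatilities in $[1,8]$, and with all data given as ratios of integers bounded by a polynomial in $N$.*

1. *For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate $\mathit{VD}$ of a given basic configuration within a factor $N^{1-\epsilon}$.*
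2. *Under ETH, no polynomial-time algorithm approximates it within a factor $N/\log^{10}N$ for all large $N$.*

*Both statements also hold if only the streams are given and the duty is minimized over all placements of heat exchangers.*

*Proof.* The instance is constructed in time polynomial in $N$, and its data have the stated form. By Propositions 2 and 3, in either version of the problem the optimum is $O(n^7\log^2N)$ for a satisfiable formula and at least $N$ otherwise.

For the first statement, let $K$ be the least power of two above $n^{8/\epsilon}$. Then $N$ is polynomial in $n$. For large $n$, the optimum in the satisfiable case is below $N^\epsilon$, so an approximation within $N^{1-\epsilon}$ decides satisfiability.

For the second statement, let $K=2^{\lceil n^{0.9}\rceil}$. The optimum in the satisfiable case is then $O(\log^{88/9}N)=o(\log^{10}N)$. The assumed algorithm would decide satisfiability in time $2^{O(n^{0.9})}$. However, ETH excludes algorithms for 3-SAT that are subexponential in the number of clauses (Impagliazzo et al., 2001). ∎

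**Remark 2.** The model allows vapor to flow in either direction at a side draw. Proposition 3 does not use this freedom, since every mixture has $0\le U\le\sum_pf_p$. Further, Proposition 2 uses the Underwood constraints only through Lemmas 1 and 2. Proposition 4 therefore holds for any model of a split that admits the tight operations with excess vapor and satisfies these two lemmas. ∎

## 7 Effect of Convexifying Each Split

The same construction gives an unconditional limit on relaxations. The convex hull of a split does not satisfy Lemma 2, because it can average an operation fed mostly with light components and one fed mostly with heavy components.

**Proposition 5.** *In the model of §3, there are basic configurations with arbitrarily large $N$ and volatilities in $[1,8]$ for which $\mathit{VD}\ge N$ and $\mathit{VD}^{\rm conv}=O(\log^2N)$.*

*Proof.* Take three variables and, for each pair $x,y$ of them, the clauses $x\vee y$ and $\neg x\vee\neg y$. This formula has $m=6$ and $n=12$. It is unsatisfiable, since it requires two true variables and two false ones. Apply the construction with $K\to\infty$. Proposition 2 gives $\mathit{VD}\ge N$.

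To obtain a point of the relaxation, we proceed as in Proposition 3, but change the gates $A_{c,v}$ and $B_v$. Let $\eta=N^{-3}$.

Each clause $c$ has two gates $A_{c,v}$. Give the first the setting $\alpha_{e_c}$ and the second the setting $\tau_c$. By (5), and since $T$ is odd, the first gate sends exactly half of the arriving flow of $e_c$ to its upper destination. By (8), each main component then enters each $B_v$ with probability at most $1/2+\eta$.

At a center inside $B_v$, write $f=(f'+f'')/2$ as follows. For the main component of a negative clause, let

$$
f'_p=(2-4\eta)f_p,\qquad f''_p=4\eta f_p.
$$

Exchange these values for a positive clause, and let $f'_p=f''_p=f_p$ for a trace. Both vectors are positive. They are at most $F$, because $(2-4\eta)(1/2+\eta)\le1$. Operate $f'$ with the setting $\tau_0$ and $f''$ with the setting $\tau_m$, and take the average.

Main components of negative clauses now go down, and those of positive clauses go up, each with probability at least

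$$
(1-2\eta)\left(\frac12+\frac1{26m}\right)\ge\frac12+\frac1{30m}.
$$

By (8), $\delta_c\ge1-\eta$ for every clause. Lemma 7 gives vapor flows with duty $O(\log^2N)$. At each averaged split, give both operations the same excess vapor $V^{\rm ss}-\Upsilon^{\rm ss}$. The split is then the midpoint of two points satisfying (1), (2) and $f\le F$. ∎

**Remark 3.** An RDLT cut, with any polynomial or rational multiplier, is valid for a single split. So are the simultaneous hull inequalities of TAT20. Hence, no collection of them removes the point constructed above. All flows in the proof are $O(\log^2N)$, so adding upper bounds of order $N$ on the vapor flows does not remove it either. Proposition 5 does not cover discretization, or tightening of the bounds $f\le F$. Such methods remain subject to Proposition 4. ∎

## 8 Concluding Remarks

For a given configuration in the Underwood model with saturated liquid feed and products, the best polynomial-time approximation factor is $N^{1-o(1)}$ unless P = NP. The worst gap of split-by-split convexification lies between $\Omega(N/\log^2N)$ and $2(N-1)$. In the worst case, neither improves by a polynomial factor on the estimate $\Lambda$, which depends only on the feed.

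These results are asymptotic, and the hard configurations are far larger than industrial ones. They do not determine the complexity of MINLP (A) when all submixtures may be chosen freely. They do show that, unless P = NP, an efficient method with a 1% guarantee for growing $N$ must rely on special structure in the configuration or the feed.

## References

Alfaki, M. and Haugland, D. (2013). Strong formulations for the pooling problem. *J. Global Optim.* 56, 897–916.

Caballero, J. A. and Grossmann, I. E. (2006). Structural considerations and modeling in the synthesis of heat-integrated–thermally coupled distillation sequences. *Ind. Eng. Chem. Res.* 45, 8454–8474.

Craig, L. C. (1944). Identification of small amounts of organic compounds by distribution studies. II. Separation by counter-current distribution. *J. Biol. Chem.* 155, 519–534.

Dey, S. S. and Gupte, A. (2015). Analysis of MILP techniques for the pooling problem. *Oper. Res.* 63, 412–427.

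Gold, E. M. (1978). Complexity of automaton identification from given data. *Inform. Control* 37, 302–320.

Halvorsen, I. J. and Skogestad, S. (2003). Minimum energy consumption in multicomponent distillation. 1. $V_{\min}$ diagram for a two-product column. *Ind. Eng. Chem. Res.* 42, 596–604.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 512–530.

Nallasivam, U., Shah, V. H., Shenvi, A. A., Tawarmalani, M. and Agrawal, R. (2013). Global optimization of multicomponent distillation configurations: 1. Need for a reliable global optimization algorithm. *AIChE J.* 59, 971–981.

Nallasivam, U., Shah, V. H., Shenvi, A. A., Huff, J., Tawarmalani, M. and Agrawal, R. (2016). Global optimization of multicomponent distillation configurations: 2. Enumeration based global minimization algorithm. *AIChE J.* 62, 2071–2086.

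Shah, V. H. and Agrawal, R. (2010). A matrix method for multicomponent distillation sequences. *AIChE J.* 56, 1759–1775.

Shiras, R. N., Hanson, D. N. and Gibson, C. H. (1950). Calculation of minimum reflux in distillation columns. *Ind. Eng. Chem.* 42, 871–876.

Tumbalam Gooty, R., Agrawal, R. and Tawarmalani, M. (2019). An MINLP formulation for the optimization of multicomponent distillation configurations. *Comput. Chem. Eng.* 125, 13–30.

Tumbalam Gooty, R., Agrawal, R. and Tawarmalani, M. (2020). Advances in MINLP to identify energy-efficient distillation configurations. arXiv:2010.12113.

Underwood, A. J. V. (1948). Fractional distillation of multicomponent mixtures. *Chem. Eng. Prog.* 44, 603–614.

## A Proof of Lemma 2

Let $P=\{p:f_p>0\}$ and $r_p=d_p/f_p$ for $p\in P$. Drop the terms with $p\notin P$ from $G$, $H$ and $Q$. Suppose that $r_p<r_{p'}$ for two consecutive elements $p<p'$ of $P$. Both distribute, since $r_p<1$ and $r_{p'}>0$.

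*Location of the roots.* The function $Q$ is strictly decreasing on every interval without a pole. It tends to $+\infty$ just above each pole and to $-\infty$ just below it. At a singular root, $Q$ equals the sum of the singular fractions. Thus, $\theta_q=\alpha_q$ requires $Q(\alpha_q)\ge0$, and $\theta_q=\alpha_{q+1}$ requires $Q(\alpha_{q+1})\le0$.

Consequently, if $Q$ has a zero in $[\alpha_{q+1},\alpha_q]$, where $l-1\le q\le k$, then this zero is $\theta_q$ and any singular fractions vanish. We obtain three facts.

- **(a)** Between the poles of two consecutive elements of $P$ that both distribute, $G$ and $H$ have a common zero.
- **(b)** If $a$ is the lightest distributing element of $P$, then $G$ and $H$ are finite and nonnegative at some point of $(\alpha_a,\alpha_{l-1}]$.
- **(c)** If $a$ is the heaviest distributing element of $P$, the same holds at some point of $[\alpha_{k+1},\alpha_a)$.

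Fact (a) follows from (2) at the zero of $Q$ between the two poles. For (b), use a zero of $Q$ in the interval if there is one. Otherwise, $Q>0$ there, which forces the singular root $\theta_{l-1}=\alpha_{l-1}$. Since $H$ has no fraction for component $l-1$, we have $G>H\ge0$ at this point. Fact (c) is symmetric.

*Counting zeros.* Choose $\gamma\in(r_p,r_{p'})$ different from all the recoveries, and let

$$
\Psi(\theta)=(1-\gamma)G(\theta)+\gamma H(\theta)=\text{const}-\sum_{a\in P}\frac{\alpha_af_a(r_a-\gamma)}{\alpha_a-\theta}.
$$

This function has $|P|$ simple poles, and hence at most $|P|$ zeros, counted with multiplicity. Label $a\in P$ with the sign of $r_a-\gamma$, and list the labels from light to heavy.

Between two consecutive poles with equal labels, $\Psi$ changes sign and has a zero. Between two with opposite labels, it tends to the same infinity at both ends, so its number of zeros is even. This number is positive by (a) if both components distribute. Otherwise, exactly one of them distributes and the labels are $(+,-)$. Then $\Psi$ tends to $-\infty$ at both ends, and (b) or (c) supplies a point where $\Psi\ge0$. Thus, the number of zeros between the poles is at least $|P|-1$ plus the number of label changes.

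The pair $p,p'$ gives a change $(-,+)$. If the lightest element of $P$ has label $+$, there is an earlier change as well. If it has label $-$, it distributes, $\Psi$ tends to $-\infty$ just above its pole, and (b) gives a further zero above that pole. In both cases, $\Psi$ has at least $|P|+1$ zeros, a contradiction. ∎

## B Proof of Lemma 6

Different outlets have different first indices and different second indices. Because the switches are in topological order, each stream $\langle3\sigma'-2,y\rangle$ of (S5) strictly contains the inlet of $\sigma'$. The splits are therefore as follows, where $e$ is a main component.

| Mixture $[i,j]$ | Distillate ends at $k$ | Residue begins at $l$ |
|---|---|---|
| Inside a run | $j-1$ | $i+1$ |
| (S2), two runs of different blocks | end of the first run | $k+1$ |
| (S2), three or more runs | end of the last run but one | start of the second run |
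| $[e-t,e+t]$ | $e+t-1$ | $e+1$ |
| $[e-t,e+t-1]$ | $e-1$ | $e-t+1$ |
| Inlet or center | $j-1$ | $i+1$ |
| $\langle u,u+1\rangle$ | $R$ | $i+1$ |
| $\langle u+1,u\rangle$ | $j-1$ | $N-R+1$ |
| Outlet to switch $\sigma'$ | $R$ | $3\sigma'-2$ |
| Outlet to waste | $R$ | $R+1$ |
| Outlet to terminal $c$ | $e_c-1$ | $e_c$ |
| $\langle3\sigma'-2,y\rangle$, $\langle R+1,y\rangle$, $\langle e+1,y\rangle$ of (S5) | at least $N-R$ | $N-R+1$ |
| $[x,e-1]$ of (S5) | $R$ | at most $R+1$ |
| $\langle e,y\rangle$ | at least $e$ | $e+1$ |

In every row, $l\le k+1$.

A stream has a parent exactly when a larger stream shares one of its ends. The inlet of switch 1 is $[1,N]$, and it shares an end with each outer run. Every other inlet has a parent because its switch has an incoming arc. The core has a parent because some arc leads to waste. Each remaining stream shares an end with a larger stream from its own run, from (S2), from its detour, or from its switch. The set is therefore admissible.

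The center $\langle u+1,u+1\rangle$ is the residue of $\langle u,u+1\rangle$ and the distillate of $\langle u+1,u\rangle$. With the table, this gives the first property.

The other products of these two splits lie in the outer runs, so every main component in an inlet reaches the center. Consider an outlet that leads to switch $\sigma'$. Its distillate contains no main component, so the main components pass to $\langle3\sigma'-2,y\rangle$. From there, they follow distillates to the inlet of $\sigma'$, since the residues on the way lie in $[N-R+1,N]$. After an arc to waste or to a terminal, every stream visited misses one of the two outer runs, so no further center or outlet is visited. This gives the second property.

Finally, $e_c$ reaches its product either as a distillate or as a residue. The only mixtures that begin at $e_c$ are the streams $\langle e_c,y\rangle$. This family is entered precisely through the arcs to terminal $c$, and $e_c$ then follows distillates within it to the product. In all other cases, $e_c$ arrives as the residue of $[e_c-1,e_c]$. Each stream of the detour after the first has its predecessor as its only parent, so $e_c$ has traversed the entire detour. ∎
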